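\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\echo}{\textsc{Echo}}
\newcommand{\method}{\textsc{Reverb}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Bd}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{\method{}: Optimal Error Compensation Around\\ a Black-Box Quantized All-Reduce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-bit all-reduce makes errors in proportion to the size of what it carries.
The \echo{} compensator of Xie et al.\ corrects such a collective from outside,
using only each GPU's input and the common output. Its analysis bounds the
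accumulated error by a constant times the largest single error. A compensator,
however, also changes what is carried. We ask how small the accumulated error
can be once this loop is closed. For \echo{} it grows linearly with the depth
$N$, for every fixed choice of parameters. We then find the optimum in a
relative-noise model with $P$ GPUs and precision $\eps$. The best mean-square
accumulated error is $(1+o(1))(P-1)\eps^2\pi^{-2}\log^2T$. Here $T=N$ for
compensators that leave an error-free collective undisturbed, when $P\ge3$,
and $T=\min(N,P/\eps^2)$ for linear compensators. At fixed precision,
$T=\min(N,P)$ for arbitrary nonlinear compensators. A half-order feedback
kernel, \method{}, attains all three, with a periodic settling step in the last
two cases. We also show that a gain schedule with one state tensor keeps the
first-order output deviation bounded at every depth.

\medskip\noindent\textbf{Keywords:} Tensor parallelism, quantized collectives,
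error feedback, noise shaping, lower bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a tensor-parallel transformer, every block hands its partial results to an
all-reduce, and the sums are added to one residual stream. When the collective
runs at 4 bits, its rounding errors are added to that stream too. Xie, Xie, Lin,
and Toh~\cite{echo} showed that these errors can be fed back without looking
inside the collective. In their method, \echo{}, each GPU subtracts a $1/P$
share of the output from the message it sent. These residuals sum to minus the
injected error, so adding them to later messages cancels it. If every error has
norm at most $q$, the accumulated error at full gain stays below about $2q$ at
every depth. The interface is attractive because it also fits vendor libraries
and in-switch reductions, which do not report their rounding errors.

The number $q$ is not a constant of the collective. A quantizer fits its grid
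to its input, so $q$ scales with the messages, and the compensator chooses the
messages. Moreover, only the \emph{sum} of the residuals is small. Each
individual residual contains the whole difference between one GPU's message and
the average message, which is as large as the data. Feeding it back makes the
messages grow and the grid coarsen. This raises the question we study: how well
can a quantized all-reduce be compensated from outside, when the compensator
pays for the size of its messages?

Our contributions are the following, and Table~\ref{tab:main} collects the rates.
\begin{enumerate}
\item A closed-loop analysis of \echo{}. Its mean-square accumulated error is
linear in the depth. With the actual 4-bit quantizer, there is a constant input
on which it removes none of the error (Theorem~\ref{thm:echo}).
\item A rigidity theorem. On three or more GPUs, every compensator with a
guarantee of the kind proved for \echo{} must be affine in the \echo{} residuals,
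with coefficients that depend only on past outputs (Theorem~\ref{thm:rigid}).
\item The optimal accumulated error, with its leading constant, for three
classes of compensators, the largest of which is unrestricted
(Theorem~\ref{thm:main}). No black-box compensator stays within a constant
factor of a single rounding error for all depths and all numbers of GPUs.
\item A closed-loop output bound. The relative mean-square output deviation of
\echo{} can grow as $\log N$, the same order as without compensation. The gain
$1-k^{-1/2}$ at site $k$ keeps it bounded (Theorem~\ref{thm:out}).
\end{enumerate}
These results do not contradict the theorems of~\cite{echo}, which take $q$ as
given, or its measurements. They show that $q$ cannot be treated as independent
of depth. Our work is theoretical, and we report no GPU experiments.

\begin{table}[t]
\centering
\caption{\textbf{Mean-square accumulated error} in units of $(P-1)\eps^2$. The
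three optima hold up to a factor $1+o(1)$. The classes are defined in
Sec.~\ref{sec:problem}.}\label{tab:main}
\smallskip
\begin{tabular}{@{}ll@{}}
\toprule
No compensation & $\Theta(N)$\\
\echo{}, any fixed parameters & $\Omega(N)$\\
Best exact compensator, $P\ge3$ & $\pi^{-2}\log^2N$\\
Best linear compensator & $\pi^{-2}\log^2\min(N,P/\eps^2)$\\
Best black-box compensator, $\eps$ fixed & $\pi^{-2}\log^2\min(N,P)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

Three lines of work bear on our question: error feedback, factorizations of the
prefix-sum matrix, and the computation of sums over a noisy channel.

The first line feeds back a compression error that the sender knows. It entered
distributed training with 1-bit SGD~\cite{seide}, and
DoubleSqueeze~\cite{doublesqueeze} applies it to both the workers' messages and
their sum. Soltanalian~\cite{soltanalian} and Patel and
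Soltanalian~\cite{patel} analyze an exact carry along the depth of a residual
network and obtain bounded error amplification. In these works the stored
quantity is a rounding error. \echo{}~\cite{echo}, the closest work to ours,
stores a quantity that becomes a rounding error only after summation over the
GPUs. To our knowledge, the cost of this difference has not been determined.

The second line balances a filter against its inverse. In waveform coding, the
best filter pair around a quantizer whitens the signal only
halfway~\cite{jayant}. In private continual counting, the square root of the
prefix-sum matrix gives the constant $1/\pi$~\cite{fhu}, the singular values
give the matching mean-square bound~\cite{huu}, and rational approximation
reduces the memory~\cite{dmpst}. We borrow the square root and the
singular-value calculation. For a fixed feedback kernel, the $\log^2N$ rate
follows from them once Lemma~\ref{lem:loop} is in hand. A general compensator is
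not a factorization, since the GPUs can react nonlinearly to the common output
and use it to signal to one another. Our lower bounds cover these possibilities,
and signaling does change the answer.

The third line treats a Gaussian multiple-access channel as an adder. Nazer and
Gastpar~\cite{nazer} compute sums of Gaussian sources with lattice codes, and Xu
and Raginsky~\cite{xu} derive lower bounds from conditional mutual information.
We use both ideas. Kostina and Hassibi~\cite{kostina} study causal tracking of
one source by isolated observers over separate links. Our problem amounts to
tracking a sum of independent random walks over one shared channel with feedback.

\section{Problem Formulation}\label{sec:problem}

\subsection{Black-box compensators}

A pass has sites $k=1,\dots,N$ and $P\ge2$ GPUs. At site $k$, GPU $i$ holds a
contribution $x_{k,i}\in\R^d$ and sends a message $x'_{k,i}\in\R^d$. Write
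$X_k=\sum_ix_{k,i}$. The common output and the accumulated error are
\begin{equation}\label{eq:qar}
\hat y_k=\sum_ix'_{k,i}+\delta_k,\qquad S_t=\sum_{k\le t}(\hat y_k-X_k),
\end{equation}
where $\delta_k$ is the error of the collective. Omitting the site index denotes
the whole sequence.

A \emph{black-box compensator} is any family of Borel maps
\[
x'_{k,i}=f_{k,i}(x_{1,i},\dots,x_{k,i};\,\hat y_1,\dots,\hat y_{k-1}).
\]
Its memory and computation are unlimited, and it may depend on all the
parameters of the problem. It is \emph{linear} if the maps are linear. It is
\emph{exact} if $\delta=0$ implies $\hat y=X$ for all contributions. Any
guarantee of the form $\max_t\|S_t\|\le c\max_k\|\delta_k\|$, such as Theorem~1
of~\cite{echo}, implies exactness, even when $c$ depends on $N$.

A strictly lower triangular $N\times N$ matrix $L$ defines the \emph{kernel
compensator}
\begin{equation}\label{eq:kernel}
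x'_{k,i}=x_{k,i}+\sum_{s<k}L_{ks}u_{s,i},\qquad u_{s,i}=x'_{s,i}-\hat y_s/P .
\end{equation}
It is linear, and it is exact because $\sum_iu_{s,i}=-\delta_s$. \echo{} is the case
\[
L_{ks}=\eta\,w_{k-1-s},\qquad w_r=a(1-\beta_1)\beta_1^r+(1-a)(1-\beta_2)\beta_2^r,
\]
with $\eta,a\in[0,1]$ and $\beta_1,\beta_2\in[0,1)$. The weights sum to one and
have finite mean $\mu_w=\sum_rrw_r$.

\subsection{The closed-loop noise model}

For a random vector $Y\in\R^d$, write $|Y|=(\E\|Y\|^2/d)^{1/2}$. We assume that
the coordinates of all contributions are uncorrelated, with mean zero and
variance one. The residual stream then gains energy linearly, as
in~\cite{echo}. The contributions are those of the clean trajectory and do not
respond to the errors. The response of the network enters in
Sec.~\ref{subsec:out}.

The errors are centered and isotropic, again as in~\cite{echo}, but their size
follows the messages:
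\begin{equation}\label{eq:noise}
\E[\delta_k\mid x,\delta_{<k}]=0,\qquad \E\,\delta_k\delta_k^\top=v_kI,\qquad
v_k=\eps^2\Big(\sum_i|x'_{k,i}|^2+\lambda\Big|\sum_ix'_{k,i}\Big|^2\Big).
\end{equation}
Messages must have finite second moments. The precision is $\eps\in(0,1]$, and
the fixed constant $\lambda\ge0$ accounts for rounding the sum a second time.
Without compensation, $v_k=(1+\lambda)P\eps^2$. We set $\gamma=\lambda+1/P$ and
measure a compensator by
\[
\Err=\frac1N\sum_{t=1}^N|S_t|^2 .
\]
For a linear compensator, these assumptions determine $\Err$. For a nonlinear
one, $\Err$ refers to the \emph{Gaussian instance} unless we say otherwise.
There the contributions and errors are independent Gaussian vectors with the
stated covariances. Note that $v_k$ follows the mean energy of the messages, so
the scale itself carries no information.

\section{Error Feedback in Closed Loop}\label{sec:loop}

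\subsection{What the residual feeds back}

Let $A$ be the $N\times N$ lower triangular matrix of ones. For a kernel $L$, set
\[
H=I-L,\qquad G=H^{-1},\qquad B=AH,\qquad\text{so that}\quad BG=A .
\]

\begin{lemma}[closed loop]\label{lem:loop}
A kernel compensator satisfies
\begin{equation}\label{eq:loop}
\hat y-X=H\delta,\qquad S=B\delta,\qquad x'_i=G(x_i-X/P)+(X-L\delta)/P .
\end{equation}
In the noise model, $|S_t|^2=\sum_sB_{ts}^2v_s$ and
\begin{equation}\label{eq:var}
v_k=\eps^2\Big[(P-1)\sum_sG_{ks}^2+\gamma\Big(P+\sum_sL_{ks}^2v_s\Big)\Big].
\end{equation}
\end{lemma}

The errors pass through $B$, while the disagreement between the GPUs passes
through $G$. The product of the two is fixed. Whatever summation is removed from
the errors therefore reappears in the messages.

The next theorem applies this to \echo{}. Part (i) concerns the actual
collective of~\cite{echo}, which returns $Q(x'_o+\sum_{i\ne o}Q(x'_i))$ on a
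segment owned by GPU $o$. We use only that $Q(cp)=cQ(p)$ for $c\ge0$. The
symmetric group quantizer has this property when its scale is stored exactly.

\begin{theorem}[\echo{} in closed loop]\label{thm:echo}
Fix any parameters $\eta,a,\beta_1,\beta_2$.
\begin{itemize}
\item[(i)] On one segment, let a non-owner contribute a vector $p$ at every
site, the owner $-Q(p)$, and the other GPUs zero. Then $S_t=t\,(Q(p)-p)$ on that
segment, exactly as without compensation.
\item[(ii)] In the noise model, $|S_t|^2\ge(1-\eta)^2P\eps^2\,t$. At $\eta=1$,
\[
|S_t|^2\;\ge\;v_t\;\ge\;\frac{(P-1)\eps^2}{(1+\mu_w)^2}\;t .
\]
\end{itemize}
\end{theorem}

For example, the symmetric 4-bit quantizer maps the group
$p=(1,\frac1{15},\dots,\frac1{15})$ to $(1,0,\dots,0)$, so
$\|S_t\|_\infty=t/15$.

The effect is visible at realistic depths. Take $N=64$, $P=4$, $\lambda=0$,
$\eps\to0$, and the weights $(a,\beta_1,\beta_2)=(0.35,0.7,0.3)$ of~\cite{echo}.
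With $v_k$ frozen at $P\eps^2$, the ratio $|S_N|^2/(P\eps^2)$ is about $5.5$ at
$\eta=0.75$ and $1.3$ at $\eta=1$. In closed loop it is about $8$ at $\eta=0.75$
and more than $10$ at $\eta=1$. The ranking is reversed. This may be part of the
reason why the ablation in~\cite{echo} favors a gain below one.

\subsection{The residual is forced}

One might hope to clip the residual, or to find another local quantity without
the disagreement. Exactness rules this out.

\begin{theorem}[rigidity]\label{thm:rigid}
Let $P\ge3$. A black-box compensator is exact if and only if
\[
x'_{k,i}=x_{k,i}+\sum_{s<k}L_{ks}(\hat y_{<k})\,u_{s,i}+h_{k,i}(\hat y_{<k})
\]
for Borel $d\times d$ matrices $L_{ks}$ common to all GPUs and Borel offsets
with $\sum_ih_{k,i}=0$.
\end{theorem}

An exact compensator may mix coordinates and adapt its kernel to past outputs.
Theorem~\ref{thm:main} shows that neither freedom improves the leading term of
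the error.

\section{Half-Order Error Feedback}\label{sec:reverb}

\subsection{The kernel}

The identity $BG=A$ suggests splitting the summation evenly. For
$\nu\in(0,1]$, \method{} is the kernel compensator with $L_{ks}=\ell_{k-s}$, where
\begin{equation}\label{eq:reverb}
\sum_{m\ge1}\ell_mz^m=1-\sqrt{\frac{1-z}{1-(1-\nu)z}} .
\end{equation}
At $\nu=1$ the weights are $\frac12,\frac18,\frac1{16},\frac5{128},\dots$. They
sum to one, so every error is eventually returned. Their mean age is infinite,
which is the case that the source bound of~\cite{echo} does not cover. A small
$\nu$ limits how much old noise is rounded again. Let
\[
\Gamma_N=\sum_{m<N}4^{-2m}\binom{2m}{m}^2=\frac{\log N}{\pi}+O(1).
\]

\begin{proposition}[\method{}]\label{prop:reverb}
If $\gamma\eps^2\nu<1$, then
\[
\max_{t\le N}|S_t|^2\;\le\;
\frac{\eps^2\,\Gamma_N\big[(P-1)\Gamma_N+(1+\lambda)P/\nu\big]}{1-\gamma\eps^2\nu}.
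\]
\end{proposition}

We write $\Bd_N$ for this bound at $\nu=\Gamma_N^{-1/2}$. As $N\to\infty$,
uniformly in $P$ and $\eps$,
\begin{equation}\label{eq:BN}
\Bd_N=(1+o(1))\,(P-1)\eps^2\pi^{-2}\log^2N .
\end{equation}

\subsection{Settling the shares}\label{subsec:settle}

If exactness is dropped, the growth can be stopped. Each GPU can keep a
\emph{share} $V_i$ such that the shares sum to minus the accumulated error. The
shares are large and their sum is small. Once they have been announced, everyone
knows the sum and can remove it. An announcement occupies the collective, so it
must be rare. Set
\[
T_0=P/\eps^2,\quad R=\lceil8(2+\lambda)\log T_0\rceil,\quad K=PR,\quad
M=\lceil T_0R^2\rceil,\quad \chi=\frac1{1+(1+\lambda)\eps^2}.
\]
Divide the pass into cycles of $M$ sites. Initially $V_i=0$. Every cycle starts
with public estimates $\tilde V_i=0$ and proceeds as follows.
\begin{enumerate}
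\item Positions $1,3,\dots,2K-1$ are \emph{solo sites}, $R$ for each GPU. At one
of its solo sites, GPU $j$ sends $T_0^{-4}(V_j-\tilde V_j)$ and the others send
zero. All GPUs then add $\chi T_0^4\hat y_k$ to $\tilde V_j$. Every GPU defers
its contribution to the next site.
\item Let $W=\sum_j\tilde V_j$ after the last solo site. At positions
$2K+1,\dots,3K$, every GPU adds $W/(KP)$ to its contribution.
\item The non-solo sites run \method{} from a fresh state, with
$\nu=\Gamma_M^{-1/2}$, on the contributions so modified.
\item At the end of the cycle, $V_i$ is replaced by
$V_i-\tilde V_i+W/P+\sum_k(x_{k,i}-\hat y_k/P)$. The sum runs over the whole
cycle and uses the unmodified contributions.
\end{enumerate}
This is a linear black-box compensator. It makes one call to the collective per
site and uses no other communication.

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{The optimal accumulated error}

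\begin{theorem}[optimal compensation]\label{thm:main}
In each of the following classes, the infimum of $\Err$ is
\[
(1+o(1))\,\frac{(P-1)\,\eps^2}{\pi^2}\,\log^2T\qquad\text{as }T\to\infty .
\]
\begin{itemize}
\item[(i)] Exact compensators on $P\ge3$ GPUs, with $T=N$.
\item[(ii)] Linear compensators, with $T=\min(N,P/\eps^2)$.
\item[(iii)] All black-box compensators at a fixed $\eps$, with $T=\min(N,P)$.
\end{itemize}
The $o(1)$ is uniform in $N$, $P$, and $d$, and in (i) and (ii) also in $\eps$.
\method{} attains (i). It attains (ii) and (iii) when settling is added for $N>M$.
\end{theorem}

The three lower bounds follow one plan. The accumulated error weights the
$j$-th singular direction of $A$ by about $N/(\pi j)$. We show that the total
signal-to-noise ratio over the directions is limited, apart from an exceptional
fraction of them. The harmonic sum of the remaining weights gives the logarithm.
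There are no exceptions for exact compensators. Up to logarithmic factors, the
exceptional fraction is at most $\eps^2/P$ for linear compensators and
$1/(P\eps^2)$ in general. The lower bounds remain valid if the running sums are
estimated afterwards from the whole sequence $\hat y$.

Parts (i) and (ii) apply to a fixed small group of GPUs. The lower bound in
(iii) is informative only when $P\eps^2$ is large.

\subsection{The output deviation}\label{subsec:out}

Let the deterministic matrix $\Phi_t$ carry a perturbation from just after site
$t$ to the output, with $\Phi_N=I$. The first-order deviation, relative to the
energy of the summed contributions, is
\[
\mathcal D=\frac1{dPN}\,\E\Big\|\sum_t\Phi_t(\hat y_t-X_t)\Big\|^2 .
\]
We assume that, for a constant $c$,
\begin{equation}\label{eq:prop}
\|\Phi_t\|_F^2\le c\,dN/t,\qquad\|\Phi_t-\Phi_{t+1}\|_F^2\le c\,dN/t^2 .
\end{equation}
These are the two estimates that~\cite{echo} derives from its assumptions on the
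network, in its Remark~2 and the proof of its Lemma~6. Without compensation they
give $\mathcal D=O(\eps^2\log N)$.

\begin{theorem}[output deviation]\label{thm:out}
\leavevmode
\begin{itemize}
\item[(i)] For even $d$ there are matrices satisfying Eqn.~\eqref{eq:prop} with
$c=1$ for which \echo{}, with any fixed parameters, has
$\mathcal D=\Omega(\eps^2\log N)$.
\item[(ii)] Under Eqn.~\eqref{eq:prop} and $\gamma\eps^2\le\frac12$, the compensator
\[
x'_{k,i}=x_{k,i}+(1-k^{-1/2})\,u_{k-1,i}
\]
has $\mathcal D\le2(1+\lambda)(11c+1)\,\eps^2$ at every depth.
\end{itemize}
\end{theorem}

The output can thus be protected even though the accumulated error grows,
because the residual stream grows faster. The rule in (ii) uses the interface of
\echo{} and one state tensor.

\subsection{Two ways around the logarithm}

The first way is to open the collective. The following is the scheme
of~\cite{doublesqueeze}, applied along depth.

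\begin{remark}[access to the roundings]\label{rem:open}
On each segment, let every sender add its own last rounding error to its next
contribution, and let the owner do the same for the sum. Then $-S_t$ is the sum
of these carries. The symmetric 4-bit quantizer has
$\|Q(p)-p\|_\infty\le\|p\|_\infty/14$ and $\|Q(p)\|_\infty\le\|p\|_\infty$. If
$\|x_{k,i}\|_\infty\le1$, induction bounds each sender's carry by $1/13$, the
owner's sum by $14P/13$, and the owner's carry by $14P/169$. Hence
$\|S_t\|_\infty\le P/6$ at every depth.
\end{remark}

The second way stays outside, but gives up both linearity and exactness. The
GPUs round their messages to a common grid that is coarser than the error. The
error can then be read from the output.

\begin{proposition}[a common grid]\label{prop:grid}
Suppose $\|x_{k,i}\|_\infty\le1$ and
$\|\delta_k\|_\infty\le\kappa\max_i\|x'_{k,i}\|_\infty$ for a known
$\kappa\in(0,1/5)$. Then a black-box compensator achieves
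$\|S_t\|_\infty\le2(P+1)\kappa$ for all $t$.
\end{proposition}

To compare it with linear feedback, let $x_{k,i}$ and $\xi_k$ have independent
uniform signs as coordinates, and let
$\delta_k=\eps(\sum_i\|x'_{k,i}\|^2/d)^{1/2}\xi_k$. This instance satisfies the
noise model with $\lambda=0$, and the proposition applies with
$\kappa=\eps\sqrt P$. For fixed $P$, $\eps\to0$, and $N\ge\eps^{-2}$, the grid
gives $\Err=O(\eps^2)$, while every linear compensator has
$\Err=\Omega(\eps^2\log^2(1/\eps))$. This unbounded gap resembles the one in
Witsenhausen's decentralized control problem~\cite{mitter}.

\section{Conclusion}

A compensator outside the collective sees the error only mixed with the
disagreement between the GPUs, and suppressing one amplifies the other. The best
balance is half-order feedback, whose cost is a squared logarithm with the
constant $1/\pi^2$. Where the rounding errors are available, they should be fed
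back directly. Where they are not, a gain that rises with depth still bounds the
first-order output deviation.

We have not determined the optimum for nonlinear exact compensators on two GPUs,
or for unrestricted compensators on the Gaussian instance when $P\eps^2$ stays
bounded. \method{} as defined stores all past residuals, and we have not analyzed
low-memory approximations of it. The size of these effects in trained networks,
whose contributions are correlated, remains to be measured.

\appendix
\section{Complete Proofs}\label{app:proofs}

The proofs follow the order of the statements. Logarithms are natural, and
$\log_+=\max(\log,0)$.

\subsection{The closed loop}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Summing Eqn.~\eqref{eq:kernel} over the GPUs gives $X':=\sum_ix'_i=X-L\delta$.
Hence $\hat y-X=H\delta$ and $S=B\delta$. Subtracting from
Eqn.~\eqref{eq:kernel} its average over the GPUs gives
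\[
x'_i-X'/P=(x_i-X/P)+L\,(x'_i-X'/P),
\]
which proves Eqn.~\eqref{eq:loop}. Since
$\sum_i|x'_{k,i}|^2=\sum_i|x'_{k,i}-X'_k/P|^2+|X'_k|^2/P$,
\begin{equation}\label{eq:split}
v_k=\eps^2\Big[\sum_i\big|\big(G(x_i-X/P)\big)_k\big|^2
+\gamma\,\big|(X-L\delta)_k\big|^2\Big].
\end{equation}
The errors are uncorrelated with each other and with the contributions. Also
$|X_s|^2=P$ and $\sum_i|x_{s,i}-X_s/P|^2=P-1$. Both variance formulas follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:echo}]
(i) Work on the given segment, and suppose $\hat y_s=0$ for $s<k$. Then
$u_{s,i}=x'_{s,i}$ for $s<k$, so $x'_{k,i}=c_kx_{1,i}$, where
$c_k=1+\sum_{s<k}L_{ks}c_s\ge1$. Therefore
$\hat y_k=Q(Q(c_kp)-c_kQ(p))=Q(0)=0$. By induction every output is zero, while
$X_k=p-Q(p)$.

(ii) Here $B_{ts}=\phi_{t-s}$ with $\phi_m=1-\eta\sum_{r<m}w_r\ge1-\eta$.
Equation~\eqref{eq:var} and $G_{ss}=1$ give $v_s\ge P\eps^2$, which proves the
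first bound. At $\eta=1$ we have $\sum_m\phi_m=1+\mu_w$. The matrix
$G=\sum_jL^j$ has entries $G_{ks}=g_{k-s}\ge0$, and $BG=A$ reads
$\sum_{m\le j}\phi_{j-m}g_m=1$. Summing over $0\le j<t$,
\[
t\le(1+\mu_w)\sum_{m<t}g_m\le(1+\mu_w)\Big(t\sum_{m<t}g_m^2\Big)^{1/2}.
\]
Insert this into Eqn.~\eqref{eq:var} and use $B_{tt}=1$.
\end{proof}

\subsection{Rigidity}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
A compensator of the stated form is exact because $\sum_iu_{s,i}=-\delta_s$.

Conversely, fix $k$ and $y\in\R^{(k-1)d}$. For $a\in\R^{(k-1)d}$ and
$b\in\R^d$, let $\varphi_i(a,b)=f_{k,i}(a+y/P,\,b;\,y)-b$. If $\sum_ia_i=0$, the
error-free run with past contributions $a_i+y/P$ has past outputs $y$.
Exactness at site $k$ then gives
\[
\sum_i\varphi_i(a_i,b_i)=0\qquad\text{whenever }\sum_ia_i=0,
\text{ for all }b_1,\dots,b_P .
\]
Every $a_i$ belongs to such a tuple, so $\varphi_i$ does not depend on $b$. Set
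$\tilde h_{k,i}=\varphi_i(0)$ and $\psi_i=\varphi_i-\tilde h_{k,i}$. The
$\tilde h_{k,i}$ sum to zero. Tuples with two nonzero entries give
$\psi_i(a)=-\psi_j(-a)$ for $i\ne j$. Since $P\ge3$, all $\psi_i$ equal one odd
function $\psi$. Tuples $(a,a',-a-a',0,\dots,0)$ show that $\psi$ is additive.
An additive Borel function is linear~\cite{aczel}. Its coefficients are its
values at basis vectors, so they are Borel in $y$.

We have shown that
\begin{equation}\label{eq:affine}
u_i=G\,(x_i-\hat y/P)+\tilde h_i ,
\end{equation}
where $G$ is block lower triangular, has identity diagonal blocks, and is common
to all GPUs. Block row $k$ of $G$, and hence of $G^{-1}$, depends only on
$\hat y_{<k}$. Finally,
$x'_i-x_i=u_i-(x_i-\hat y/P)=(I-G^{-1})u_i+G^{-1}\tilde h_i$.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:reverb}]
Identify Toeplitz matrices with their generating functions. Let $\beta=1-\nu$
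and $\zeta(z)=\nu z/(1-\beta z)$, the generating function of a geometric law
with largest mass $\nu$. Then $H=\sqrt{1-\zeta}$, so $L$ is a convex combination
of the powers $\zeta^j$, $j\ge1$. Thus $0\le\ell_m\le\nu$ and $\sum_m\ell_m=1$.

Next, $B=(1-z)^{-1/2}(1-\beta z)^{-1/2}$. The first $N$ coefficients of the
first factor have squared sum $\Gamma_N$. Those of the second are nonnegative
and sum to at most $\nu^{-1/2}$. Finally, $G=(1-\zeta)^{-1/2}$ has nonnegative
coefficients, and $G=(1-\beta z)B=1-L+\nu zB$. So $G_0=1$ and
$0\le G_m\le\nu B_{m-1}$ for $m\ge1$. With Young's inequality for $B$, these
facts give
\begin{equation}\label{eq:three}
\sum_m\ell_m^2\le\nu,\qquad\sum_{m<N}B_m^2\le\Gamma_N/\nu,\qquad
\sum_{m<N}G_m^2\le1+\nu\Gamma_N .
\end{equation}
By Eqn.~\eqref{eq:var},
$(1-\gamma\eps^2\nu)\max_kv_k\le\eps^2[(P-1)(1+\nu\Gamma_N)+\gamma P]$.
Multiply by $\Gamma_N/\nu$ and use $P-1+\gamma P=(1+\lambda)P$.
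\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bounds]
Part (i) is Eqn.~\eqref{eq:BN}. Part (iii) follows from (ii), since the two
values of $\log T$ differ by $O(1)$ at fixed $\eps$. In (ii) we have
$T_0\to\infty$ and $\log M=(1+o(1))\log T_0$. If $N\le M$, Eqn.~\eqref{eq:BN}
again suffices.

Let $N>M$, use the protocol of Sec.~\ref{subsec:settle}, and write $\Bd=\Bd_M$.
All estimates below are for large $T_0$, where $\Bd\le P\log^2T_0$ and
$1/T_0\le\eps=o(\sqrt\Bd)$. Let $S^0$ be the accumulated error at the start of a
cycle. We prove by induction over the cycles that
\begin{equation}\label{eq:inv}
\sum_iV_i=-S^0,\qquad|V_i|\le T_0,\qquad|S^0|\le2\sqrt\Bd .
\end{equation}

\emph{Solo sites.} If $Y=V_j-\tilde V_j$ before a solo site of GPU $j$, the new
remainder is $(1-\chi)Y-\chi T_0^4\delta_k$. Since
$|T_0^4\delta_k|^2=(1/\chi-1)|Y|^2$, its mean square is $(1-\chi)|Y|^2$. As
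$\chi\ge1/(2+\lambda)$, after $R$ such sites $|V_j-\tilde V_j|\le T_0^{-3}$. Hence
\[
|W+S^0|\le1/T_0,\qquad|W|\le K .
\]
Each solo output has $|\hat y_k|\le\sqrt{2+\lambda}\,T_0^{-3}$, so the sizes of
the $K\le T_0R$ solo outputs sum to at most $1/T_0$.

\emph{Non-solo sites.} Number these consecutively, and let $b_k\in\{1,2\}$ count
the original contributions merged at the $k$-th one. The added term $W/(KP)$ is
common to all GPUs, so it does not affect the disagreement. The vector $W$ is a
linear function of earlier cycles' variables and of the solo errors. It is
therefore uncorrelated with this cycle's contributions and non-solo errors.
Equation~\eqref{eq:split} gives
\[
v_k\le\eps^2\Big[(P-1)\sum_sG_{ks}^2b_s
+\gamma\Big(Pb_k+1+\sum_sL_{ks}^2v_s\Big)\Big].
\]
Let $S^\circ=B\delta$ be the accumulated error of this run of \method{}. Taking
maxima as in Proposition~\ref{prop:reverb} gives $|S^\circ_k|^2\le3\Bd$.
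We can instead sum over the non-solo sites among the first $m$ positions, for
which $\sum b_k\le m$. By Eqn.~\eqref{eq:three},
\[
(1-\gamma\eps^2\nu)\sum_kv_k\le m\,\eps^2\big[(P-1)(1+\nu\Gamma_M)+\gamma(P+1)\big].
\]
Since $\sum_k|S_k^\circ|^2\le(\Gamma_M/\nu)\sum_kv_k$ and $\nu\Gamma_M\to\infty$,
\begin{equation}\label{eq:avg}
\sum_k|S^\circ_k|^2\le(1+o(1))\,m\,\Bd\qquad\text{uniformly in }m\le M .
\end{equation}

\emph{The accumulated error.} At any position, $S_t$ is the sum of $S^0$, the
solo outputs so far, the part of $W$ added so far, and the current $S^\circ$,
minus at most one deferred $X_k$. So $|S_t|^2=O(\Bd+P)$ in the first $3K$
positions. Afterwards all of $W$ has been added, and
$|S_t|\le|S^\circ|+2/T_0\le2\sqrt\Bd$.

In particular, the error $S^1$ at the end of the cycle satisfies the last bound
of Eqn.~\eqref{eq:inv}. The new shares sum to $-S^0-(S^1-S^0)=-S^1$. Each equals
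\[
(V_i-\tilde V_i)+W/P+\sum_k(x_{k,i}-X_k/P)-(S^1-S^0)/P ,
\]
whose size is at most $1+R+\sqrt M+4\log T_0\le T_0$. This closes the induction.

There are at most $2N/M$ cycles, so their first $3K$ positions make up at most a
fraction $6K/M\le6\eps^2/R$ of the pass. They contribute
$O((\Bd+P\eps^2)/R)=o(\Bd)$ to $\Err$. By Eqn.~\eqref{eq:avg}, the other
positions contribute at most $(1+o(1))\Bd$.
\end{proof}

\subsection{The lower bounds}

We work on the Gaussian instance. Let $n=Nd$, and regard $x_i$, $X$, and
$\hat y$ as vectors in $\R^n$. Let $s_1\ge\dots\ge s_n$ be the singular values of
$A\otimes I_d$, with orthonormal right singular vectors $e_j$. The singular
values of $A$ are $1/(2\sin\frac{(2l-1)\pi}{4N+2})$ for $l=1,\dots,N$
(see~\cite{huu}). The $l$-th is at least $N/(\pi l)$, and $s_j$ corresponds to
$l=\lceil j/d\rceil$. Thus
\begin{equation}\label{eq:sing}
s_j\ge\frac12,\qquad s_j\ge\frac n{\pi(j+d-1)} .
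\end{equation}
Let $D_j$ be the minimum mean-square error in estimating the standard normal
variable $\langle e_j,X\rangle/\sqrt P$ from $\hat y$. Then
\begin{equation}\label{eq:spectral}
n\Err=\sum_js_j^2\,\E\langle e_j,\hat y-X\rangle^2\ge P\sum_js_j^2D_j .
\end{equation}

\begin{lemma}[allocation]\label{lem:alloc}
Let $p_j\ge0$ with $\sum_jp_j\le n/\eps^2$, and let $\alpha>0$. Suppose
$D_j(1+p_j)\ge\alpha$ for all but at most $\varrho n$ indices. Then for every
$\theta\in(0,1)$,
\[
\Err\ge\frac{\alpha P\eps^2}{(1+\theta)\pi^2}\,\log_+^2\frac\theta{\varrho+1/N}.
\]
\end{lemma}

\begin{proof}
We may assume $\theta>\varrho+1/N$. Let $r\le\varrho n$ be the number of
exceptions and $m=\lfloor\theta n\rfloor>r$. Let $J$ consist of the
non-exceptional indices up to $m$. By monotonicity and Eqn.~\eqref{eq:sing},
\[
\sum_{j\in J}s_j\ge\sum_{j=r+1}^ms_j\ge\frac n\pi\log\frac{m+d}{r+d}
\ge\frac n\pi\log\frac\theta{\varrho+1/N}.
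\]
By Cauchy--Schwarz, Eqn.~\eqref{eq:spectral}, and $\eps\le1$,
\[
\Big(\sum_{j\in J}s_j\Big)^2\le\Big(\sum_js_j^2D_j\Big)\sum_{j\in J}\frac1{D_j}
\le\frac{n\Err}P\cdot\frac{(1+\theta)n}{\alpha\eps^2}.\qedhere
\]
\end{proof}

For parts (i) and (ii), each message is affine in the sender's contributions,
with coefficients depending on past outputs. For (i) this is
Eqn.~\eqref{eq:affine}. A site with $v_k=0$ has zero messages and zero output
almost surely, so we discard it and give it zero rows below. We can then write
\[
\big(x'_{k,i}/\sqrt{v_k}\big)_k=F_ix_i+(\text{a function of }\hat y),
\]
where $F_i\in\R^{n\times n}$ is a function of $\hat y$. Let
$F=[F_1\cdots F_P]$ and $\Sigma=(I+F^\top F)^{-1}$, with diagonal blocks
$\Sigma_{ii}$. Let $U\in\R^{Pn\times n}$ stack $P$ copies of $I/\sqrt P$.

\begin{lemma}[affine messages]\label{lem:post}
Let $Z_i$ be deterministic symmetric matrices with $Z_i^2\preceq\Sigma_{ii}$
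almost surely, and let $\bar Z$ be their average. There are $p_j\ge0$ with
$\sum_jp_j\le n/\eps^2$ and $D_j(1+p_j)\ge(e_j^\top\bar Ze_j)^2$.
\end{lemma}

\begin{proof}
By the chain rule, the joint density of $(x,\hat y)$ is proportional to
\[
\exp\Big(-\tfrac12\|x\|^2-\sum_k\frac1{2v_k}\Big\|\hat y_k-\sum_ix'_{k,i}\Big\|^2\Big).
\]
For fixed $\hat y$, the exponent is quadratic in $x$ with Hessian
$-(I+F^\top F)$. So the conditional covariance of $x$ is $\Sigma$, and
$D_j=\E\,e_j^\top U^\top\Sigma Ue_j$. Set $p_j=\E\sum_i\|F_iZ_ie_j\|^2$. A second
moment dominates a conditional variance, so Eqn.~\eqref{eq:noise} gives
\[
\sum_jp_j\le\E\sum_i\tr(F_i\Sigma_{ii}F_i^\top)
\le\sum_{k,i}\frac{d\,|x'_{k,i}|^2}{v_k}\le\frac n{\eps^2}.
\]
Let $z$ stack the vectors $Z_ie_j/\sqrt P$. Then $\|z\|\le1$ because
$\Sigma\preceq I$, and $\E\|Fz\|^2\le p_j$. By Cauchy--Schwarz,
\[
(e_j^\top\bar Ze_j)^2=\big(\E\langle\Sigma^{1/2}Ue_j,\Sigma^{-1/2}z\rangle\big)^2
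\le D_j\,\E\big(\|z\|^2+\|Fz\|^2\big)\le D_j(1+p_j).\qedhere
\]
\end{proof}

In all three parts we take $\theta=1/\log T$. Write $\omega=1-1/P$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i), lower bound]
By Eqn.~\eqref{eq:affine}, $F_1=\dots=F_P$. So $F$ vanishes on the orthogonal
complement of the range of $U$, which gives $\Sigma\succeq I-UU^\top$ and
$\Sigma_{ii}\succeq\omega I$. Apply Lemma~\ref{lem:post} with
$Z_i=\sqrt\omega\,I$, and then Lemma~\ref{lem:alloc} with $\alpha=\omega$ and
$\varrho=0$.
\end{proof}

\begin{proof}[Proof of part (ii), lower bound]
Now $F$ is deterministic, but its blocks may differ. We show that a small error
forces its row space to be close to the range of $U$. Let $\Pi$ be the orthogonal
projection onto that row space. It has rank at most $n$, and
$\Sigma\succeq I-\Pi$. By Eqns.~\eqref{eq:sing} and~\eqref{eq:spectral},
\[
\|\Pi-UU^\top\|_F^2\le2\big(n-\tr U^\top\Pi U\big)\le2\tr U^\top\Sigma U
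=2\sum_jD_j\le\frac{8n\Err}P .
\]
Take $Z_i=(I-\Pi_{ii})^{1/2}$. The diagonal blocks of $UU^\top$ are $I/P$, and
$(\sqrt a-\sqrt\omega)^2\le(a-\omega)^2/\omega$ for $a\ge0$. Therefore
\[
\|\bar Z-\sqrt\omega\,I\|_F^2\le\frac1{P\omega}\sum_i\|\Pi_{ii}-I/P\|_F^2
\le\frac{8n\Err}{P^2\omega}.
\]
It follows that $e_j^\top\bar Ze_j\ge(1-\theta)\sqrt\omega$ for all but a
fraction $\varrho=8\Err/(P\omega\theta)^2$ of the indices. We may assume
$\Err\le P\eps^2\log^2T$, since otherwise there is nothing to prove. Then
$\varrho\le32\log^4T/T$. Lemmas~\ref{lem:post} and~\ref{lem:alloc} apply with
$\alpha=(1-\theta)^2\omega$, and the logarithm in Lemma~\ref{lem:alloc} is at
least $\log T-O(\log\log T)$.
\end{proof}

Part (iii) needs a substitute for the Gaussian posterior. We use a cut-set
argument, with one cut for each GPU. The subscript $-i$ denotes all GPUs other
than $i$, and $\mathsf I$ denotes mutual information.

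\begin{lemma}[information in a sum]\label{lem:info}
Let $\xi_1,\dots,\xi_P$ be independent standard normal variables, and let $Y$ be
any random variable. Let $D$ be the minimum mean-square error of
$\bar\xi=\sum_i\xi_i/\sqrt P$ given $Y$. Then
\[
\sum_i\mathsf I(\xi_i;Y\mid\xi_{-i})\ge\frac P2\log\Big(1+\frac{1-D}{PD}\Big).
\]
\end{lemma}

\begin{proof}
The case $D=1$ is trivial, and at $D=0$ both sides are infinite. Otherwise let
$\hat\xi=\E[\bar\xi\mid Y]$, so that $\E\hat\xi^2=\E\hat\xi\bar\xi=1-D$. The
variable $\Delta=\sqrt P\,(\hat\xi/(1-D)-\bar\xi)$ satisfies
$\sum_i\E\Delta\xi_i=0$ and $\sigma^2:=\E\Delta^2=PD/(1-D)$. Moreover,
$\xi_i+\Delta$ is a function of $(Y,\xi_{-i})$. Let $m_i$ be the mean-square
error of $(\xi_i+\Delta)/(1+\sigma^2)$ as an estimate of $\xi_i$. The cross terms
cancel on averaging, so $\frac1P\sum_im_i=\sigma^2/(1+\sigma^2)$. The Gaussian
maximum-entropy bound gives $\mathsf I(\xi_i;Y\mid\xi_{-i})\ge-\frac12\log m_i$.
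Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of part (iii), lower bound]
Given $x_{-i}$ and $\hat y_{<k}$, the messages of the other GPUs at site $k$ are
known. The chain rule and the maximum-entropy bound give
\[
\mathsf I(x_i;\hat y\mid x_{-i})\le\sum_k\frac d2\log\Big(1+\frac{|x'_{k,i}|^2}{v_k}\Big)
\le\sum_k\frac{d\,|x'_{k,i}|^2}{2v_k},
\]
where sites with $v_k=0$ contribute nothing. By Eqn.~\eqref{eq:noise}, the sum
over $i$ is at most $n/(2\eps^2)$. The variables $\xi_{ij}=\langle e_j,x_i\rangle$
are independent standard normals, so
\[
\mathsf I(x_i;\hat y\mid x_{-i})=\mathsf I(x_i;\hat y,x_{-i})
\ge\sum_j\mathsf I(\xi_{ij};\hat y,x_{-i})
\ge\sum_j\mathsf I(\xi_{ij};\hat y\mid\xi_{-i,j}).
\]
By Lemma~\ref{lem:info}, the numbers $p_j=P\log(1+\frac{1-D_j}{PD_j})$ sum to at
most $n/\eps^2$. At most a fraction $\varrho=1/(\theta P\eps^2)$ of them exceed
$\theta P$. For the others,
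\[
1/D_j=1+P\,(e^{p_j/P}-1)\le e^\theta(1+p_j).
\]
Apply Lemma~\ref{lem:alloc} with $\alpha=e^{-\theta}$. At fixed $\eps$, its
logarithm is at least $\log T-O(\log\log T)$.
\end{proof}

\subsection{The output deviation}

\begin{proof}[Proof of Theorem~\ref{thm:out}]
For a kernel compensator, Lemma~\ref{lem:loop} gives
\[
\mathcal D=\frac1{dPN}\sum_sv_s\|\Psi_s\|_F^2,\qquad\Psi_s=\sum_tH_{ts}\Phi_t .
\]

(i) Identify $\R^d$ with $\mathbb C^{d/2}$, and let $\Phi_t$ be multiplication by
$\prod_{k=t+1}^N(1+\mathrm i/\sqrt k)$. In this part $|\cdot|$ is the complex
modulus. Then $|\Phi_t|^2=(N+1)/(t+1)$ and
$|\Phi_t-\Phi_{t+1}|^2=|\Phi_{t+1}|^2/(t+1)$, so Eqn.~\eqref{eq:prop} holds with
$c=1$. With $z_k=(1+\mathrm i/\sqrt k)^{-1}$,
\[
\mathcal D\ge\sum_{s<N}\frac{v_s\,|\tau_s|^2}{P(s+1)},\qquad
\tau_s:=\frac{\Psi_s}{\Phi_s}=1-\eta\sum_{r=0}^{N-s-1}w_r\prod_{k=s+1}^{s+1+r}z_k .
\]
If $\eta<1$, then $|z_k|\le1$ gives $|\tau_s|\ge1-\eta$. Since $v_s\ge P\eps^2$,
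the claim follows.

Let $\eta=1$. For $k>s$ we have $|z_k-1|\le s^{-1/2}$. By telescoping, the
product of $r+1$ factors differs from $1+\sum_k(z_k-1)$ by at most $(r+1)^2/s$.
Since $\operatorname{Im}z_k=-\sqrt k/(k+1)<0$,
\[
\operatorname{Im}\tau_s\ge w_0\,\frac{\sqrt{s+1}}{s+2}-\frac1s\sum_{r\ge0}(r+1)^2w_r .
\]
Here $w_0>0$ and the series converges. So $|\tau_s|^2=\Omega(1/s)$ beyond a site
that depends only on the weights. Theorem~\ref{thm:echo} gives
$v_s=\Omega(P\eps^2s)$, and the sum is again $\Omega(\eps^2\log N)$.

(ii) Let $r_k=\sum_sG_{ks}^2$. From $G=I+LG$ we get
$r_k=1+(1-k^{-1/2})^2r_{k-1}$. By induction,
$r_k\le1+(1-k^{-1/2})\sqrt k=\sqrt k$. Equation~\eqref{eq:var} now gives
$v_k\le(1+\lambda)P\eps^2\sqrt k+v_{k-1}/2$, so
$v_k\le2(1+\lambda)P\eps^2\sqrt k$. For $s<N$,
\[
\Psi_s=(\Phi_s-\Phi_{s+1})+(s+1)^{-1/2}\Phi_{s+1},\qquad
\|\Psi_s\|_F\le2\sqrt{c\,dN}/s,
\]
and $\Psi_N=I$. Hence
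$\mathcal D\le2(1+\lambda)\eps^2\big(4c\sum_ss^{-3/2}+N^{-1/2}\big)$, and
$4\sum_ss^{-3/2}<11$.
\end{proof}

\subsection{The common grid}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Let $[\,\cdot\,]$ round each coordinate to the nearest multiple of $4\kappa$.
Starting from $c_{0,i}=0$, GPU $i$ computes
\[
x'_{k,i}=[x_{k,i}+c_{k-1,i}],\qquad
c_{k,i}=x_{k,i}+c_{k-1,i}-x'_{k,i}-(\hat y_k-[\hat y_k])/P .
\]
Then $\|c_{k,i}\|_\infty\le2\kappa+2\kappa/P\le3\kappa$, so
$\|x'_{k,i}\|_\infty\le1+5\kappa<2$ and $\|\delta_k\|_\infty<2\kappa$. The sum of
the messages lies on the grid, and therefore $\hat y_k-[\hat y_k]=\delta_k$.
Summing the update over the GPUs gives
$\sum_ic_{k,i}=\sum_ic_{k-1,i}+X_k-\hat y_k$. Thus $S_t=-\sum_ic_{t,i}$, and
$\|S_t\|_\infty\le2(P+1)\kappa$.
\end{proof}

\end{document}
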